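# The Price of Calibration in Estimation from Manipulable Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** When agents can manipulate an input, the most accurate estimator is usually miscalibrated. We ask how much accuracy calibration costs, for squared error, risk-neutral agents and finitely many reports. Suppose each type has its own quality and natural report, and each agent pays one private cost for any other report. Then some randomized calibrated estimator has error at most the geometric mean of the optimal error and the prior variance. It therefore keeps at least half of the optimal explained variance, and both bounds are sharp. For arbitrary costs, the geometric mean bound holds once twice the agents' quality-weighted manipulation spending is added to the benchmark's error. The constant two is also sharp.

## 1 Introduction

A search engine uses its estimate of an ad's click-through rate (CTR) to rank and price the ad. It is natural to require that this estimate be *calibrated*: ads assigned a CTR of 2% should be clicked 2% of the time [3].

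This requirement conflicts with the usual advice about manipulation. The paper [1] studies two types of advertiser who can pay to disguise their landing pages. It shows that the best estimate of the CTR $y$ from the page $x$ is $\alpha E[y|x]+(1-\alpha)E[y]$ with $0<\alpha<1$, which is miscalibrated by design. The calibrated choice $\alpha=1$ can provoke enough manipulation to make the page worthless. However, the search engine has a third option.

**Example 1** Half of all ads have $y=0$ and half have $y=1$. Each type has its own page and can use the other for a cost of $1/4$. Under the naive estimate $E[y|x]$ everyone uses the same page, and the mean squared error is $16/64$. The optimal rule assigns $3/8$ to the low page and $5/8$ to the high page. Nobody gains by switching, and the error is $9/64$.

Now assign $5/8$ to the high page, and give the low page $0$ with probability $2/5$ and $5/8$ otherwise. The low page still earns $3/8$ on average, so incentives are unchanged. Ads that receive $0$ have $y=0$, and ads that receive $5/8$ have average CTR $5/8$. This estimator is calibrated. Its error is $12/64$, the geometric mean of the other two.

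We show that the geometric mean is the worst case for any number of types and any type-dependent distributions of a flat manipulation cost. We then treat arbitrary costs, where a correction for the agents' spending is necessary, and find its best constant.

A calibrated estimator is what results when the principal commits only to a garbling of the report and then uses the posterior mean. Our bounds therefore compare information design with full commitment. Whitmeyer [11] shows that the two are equally good for a receiver with two actions who does not care about the message itself. Hart, Kremer and Perry [6] show that commitment has no value in evidence games. For continuous estimates, Frankel and Kartik [5] show that commitment leads to underuse of the data, and Ball [2] compares commitment with scoring by an intermediary. Both work in linear models. We know of no earlier distribution-free bound on the gap.

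Doval and Smolin [4] describe the expected estimates that garblings can induce in terms of completely positive matrices. The closest construction to ours is due to Saeedi and Shourideh [10, Proposition 1]. They induce any mean-preserving contraction of $E[y|x]$ that is comonotone with it. Our Lemma 8 extends this, for finitely many reports, to schedules that need not be comonotone.

## 2 The Model

There is a finite set $X$ of reports. An agent has a quality $y\in[y_l,y_h]$ and a private cost function $c:X\to[0,\infty]$ with $\min c=0$. The joint distribution of $(y,c)$ is arbitrary. We write $m=E[y]$ and $V=\operatorname{Var}(y)>0$.

An *estimator* assigns to each report $a$ a distribution over estimates, with finite variance and mean $f(a)$. We call $f$ its *estimation function*. The agent chooses
$$x\in\arg\max_a\ f(a)-c(a).$$
The estimate $S$ is then drawn, independently of the agent given $x$.

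An *outcome* $(S,x)$ is an estimator together with a best response. Its error is
$$L(S,x)=E[(y-S)^2],$$
and it is *calibrated* if $E[y|S]=S$. We write $(f,x)$ for the deterministic outcome $S=f(x)$.

Let $L_M$ be the infimum of the error over all outcomes, and $L_C$ the infimum over calibrated outcomes. Thus both benchmarks resolve ties in the principal's favor. Replacing $S$ by $f(x)$ preserves incentives and weakly lowers the error, so deterministic outcomes suffice for $L_M$.

We call the model *flat* if each agent has a type $\theta\in X$, drawn with probability $p_\theta>0$, and
$$y=y_\theta,\qquad c(a)=k\cdot 1\{a\ne\theta\}.$$
The distribution of $k\in[0,\infty]$ may depend on the type, and we write $Q_\theta(d)=\Pr[k\ge d\mid\theta]$. The model of [1] is flat with two types once $y$ is replaced by $E[y|\theta]$, which changes every error by the same constant.

## 3 Results

Section 3.1 finds the price of calibration in flat models. Section 3.2 shows that the calibrated estimates can be learned from clicks. Section 3.3 allows arbitrary costs.

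### 3.1 Estimation Functions

In a flat model, an optimal estimation function is a weighted average of the reported type's quality and the *highest* estimate. The weights can be reused as probabilities.

**Proposition 2** *In a flat model, $L_M$ is attained by an outcome $(f,x)$ with*
$$f(\theta)=\alpha_\theta y_\theta+(1-\alpha_\theta)T,\qquad \alpha_\theta\in[0,1],$$
*where some $\alpha_\theta$ is zero and $y_\theta<T$ whenever $\alpha_\theta>0$. The estimator that answers report $\theta$ with $y_\theta$ with probability $\alpha_\theta$, and with $T$ otherwise, is calibrated under the same response $x$. Consequently*
$$L_C\le\sqrt{L_MV}\qquad\text{and}\qquad V-L_C\ge\tfrac12(V-L_M).$$

**Proof.** We begin with a lemma that holds for arbitrary costs.

**Lemma 3** *A calibrated outcome with estimation function $f$ satisfies*
$$V-L(S,x)=\operatorname{Cov}(y,f(x))\ge\operatorname{Var}(f(x))\qquad\text{and}\qquad L(S,x)^2\le V\cdot L(f,x).$$

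**Proof.** Calibration gives $E[S]=m$ and $\operatorname{Cov}(y,S)=\operatorname{Var}(S)$. Hence $V-L(S,x)=\operatorname{Cov}(y,S)$. Since $E[S|x,y]=f(x)$, we also have $\operatorname{Cov}(y,S)=\operatorname{Cov}(y,f(x))$ and $\operatorname{Var}(S)\ge\operatorname{Var}(f(x))$. This proves the first claim. It follows that $L(S,x)=E[(y-m)(y-f(x))]$, and the Cauchy–Schwarz inequality gives the second. ∎

Now take any outcome $(f,x)$, and put $T=\max f$ and $d_\theta=T-f(\theta)$. All lies cost an agent the same amount, so an agent who lies receives $T$. Let $q_\theta$ be the share of type $\theta$ that is honest. Then $q_\theta\le Q_\theta(d_\theta)$, with equality when ties are resolved toward honesty, and
$$L(f,x)=E[(y-T)^2]-\sum_\theta p_\theta q_\theta\, d_\theta\big(2(T-y_\theta)-d_\theta\big).$$
Let $\Lambda(T,d)$ denote this expression with $q_\theta=Q_\theta(d_\theta)$.

Replacing $d_\theta$ by $\min\{d_\theta,(T-y_\theta)_+\}$ weakly raises $d_\theta(2(T-y_\theta)-d_\theta)$ and makes it nonnegative. It also weakly raises $Q_\theta(d_\theta)$. Therefore $L_M$ is the infimum of $\Lambda$ over the closed set
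$$D=\{(T,d):\ 0\le d_\theta\le (T-y_\theta)_+\text{ for all }\theta,\ \ \min_\theta d_\theta=0\}.$$

Each $Q_\theta$ is upper semicontinuous, so $\Lambda$ is lower semicontinuous on $D$. A type with $d_\theta=0$ always receives $T$, so $\Lambda\ge\min_\theta p_\theta(T-y_\theta)^2$. The sublevel sets of $\Lambda$ are thus compact, and a minimizer exists. Let $(f,x)$ be the corresponding outcome, with ties resolved toward honesty. As in [1, Lemma 3], shifting $f$ by a constant preserves best responses, so optimality forces $E[f(x)]=m$.

Set $\alpha_\theta=d_\theta/(T-y_\theta)$ if $d_\theta>0$, and $\alpha_\theta=0$ otherwise. The randomized estimator in the statement has mean $f$, so $x$ remains a best response. A report with $\alpha_\theta>0$ is made only by type $\theta$. Hence $S=y$ whenever $S\ne T$, and
$$E[(y-S)1\{S=T\}]=E[y-S]=m-E[f(x)]=0.$$
The outcome is therefore calibrated. Lemma 3 gives $L_C\le\sqrt{L_MV}\le(L_M+V)/2$. ∎

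Every agent makes the same report and earns the same expected payoff as under the optimal rule. When costs are only zero or infinite, the rule is a cap of the kind studied by Lam [8].

To bound what any calibrated estimator can achieve, think of $d_\theta$ as a price that type $\theta$ pays for being honest. The largest revenue from that type is
$$r_\theta=\sup_{d\ge0}\ d\,Q_\theta(d).$$

**Proposition 4** *In a flat model,*
$$V-L_C\le\sum_{\theta:\,y_\theta<m}p_\theta(m-y_\theta)r_\theta.$$
*Equality holds if each $r_\theta$ in the sum is attained at a price $d_\theta\le T^*-y_\theta$, where $T^*=m+\sum_{\theta:\,y_\theta<m}p_\theta r_\theta$.*

**Proof.** In the notation of the previous proof, Lemma 3 shows that a calibrated outcome has
$$V-L(S,x)=E[(m-y)(T-f(x))]=\sum_\theta p_\theta(m-y_\theta)q_\theta d_\theta.$$
The bound follows from $0\le q_\theta d_\theta\le r_\theta$.

For equality, take $T=T^*$, use the stated prices when $y_\theta<m$, and set $d_\theta=0$ otherwise. Resolve ties toward honesty. Then $(T,d)\in D$ and $E[f(x)]=m$. These are the only facts used in the last paragraph of the previous proof, so $f$ is the mean of a calibrated estimator. ∎

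**Corollary 5** *For every $\alpha\in(0,1)$ there is a flat model with two types in which $L_M=(1-\alpha)^2V$ and $L_C=(1-\alpha)V$. Neither bound in Proposition 2 can be improved.*

**Proof.** Let $y_0=0$, $y_1=1$ and $k=\alpha$. Then $r_0=\alpha$ and $V=p_0m$, so Proposition 4 gives $L_C\ge(1-\alpha)V$. Honesty is a best response to $f(\theta)=\alpha y_\theta+(1-\alpha)m$, so $L_M\le(1-\alpha)^2V$. Proposition 2 forces equality in both. Finally,
$$\frac{V-L_C}{V-L_M}=\frac1{2-\alpha},$$
which tends to $1/2$ as $\alpha\to0$. ∎

Requiring a positive cost density, as [1] does, does not improve the bounds. Let $k$ be uniform on $[\alpha,\alpha+\eta]$ with probability $1-\eta$ and standard exponential otherwise. As $\eta\to0$ we have $r_0\le E[k]\to\alpha$, while the share of liars under $f$ vanishes.

### 3.2 Estimation Strategies

The estimator in Proposition 2 can be learned by discarding some reports and averaging as usual. Suppose $y\in[0,1]$ and agents arrive independently. After issuing each estimate, the principal observes a click $Y_i\in\{0,1\}$, drawn independently with mean equal to that agent's quality.

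Fix the weights of Proposition 2 and a report $\theta^*$ with $\alpha_{\theta^*}=0$. Like the weight in [1], these depend on the environment, and we take them as given. The *masking strategy* keeps report $a$ with probability $\alpha_a$ and masks it otherwise.

Let $s_i$ be the click rate among masked observations before round $i$. Let $s_i(a)$ be the click rate among earlier kept observations with report $a$. Empty averages are zero. The estimate is $s_i$ for a masked report and $\min\{s_i(a),s_i\}$ for a kept report $a$. Each agent best responds to the current estimator, resolving ties first toward honesty and then toward $\theta^*$.

**Proposition 6** *In a flat model with each $Q_\theta$ continuous and $Q_\theta(1)>0$, the masking strategy converges almost surely to the calibrated estimator of Proposition 2.*

**Proof.** In round $i$, report $a$ earns $s_i-\alpha_a(s_i-s_i(a))_+$ on average. Hence every liar reports $\theta^*$ and is masked, and kept reports are honest. If $\alpha_a>0$, a kept report $a$ arrives in each round with conditional probability at least $p_a\alpha_aQ_a(1)>0$. The strong law then gives $s_i(a)\to y_a$.

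It remains to show that $s_i\to T$. Define
$$h(s)=\sum_\theta p_\theta\Big[1-\alpha_\theta Q_\theta\big(\alpha_\theta(s-y_\theta)_+\big)\Big](y_\theta-s).$$
Each term is nonincreasing in $s$, and the term for $\theta^*$ has slope $-p_{\theta^*}$. Calibration of the estimate $T$ in Proposition 2 says that $h(T)=0$. Thus
$$(s-T)h(s)\le-p_{\theta^*}(s-T)^2.\tag{1}$$

Let $N_i$ count the masked observations before round $i$, and put $\gamma_i=1/(N_i+1)$. Then
$$s_{i+1}-s_i=\gamma_i1\{i\text{ is masked}\}(Y_i-s_i)=\gamma_i\big(h(s_i)+e_i+\xi_i\big).$$
Here $\xi_i$ is a bounded martingale difference. The term $e_i$ accounts for agents responding to $s_i(\theta)$ rather than $y_\theta$, and it tends to zero by uniform continuity of $Q_\theta$ on $[0,1]$.

Type $\theta^*$ is always masked, so $\liminf N_i/i\ge p_{\theta^*}$. Almost surely, then, $\sum\gamma_i=\infty$ and $\sum\gamma_i^2<\infty$. Since $\gamma_i$ is known before round $i$, the martingale $\sum\gamma_i\xi_i$ converges. Put $u_i=s_i+\sum_{j\ge i}\gamma_j\xi_j$. Then $u_i-s_i\to0$ and
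$$u_{i+1}-u_i=\gamma_i(h(s_i)+e_i).$$

Fix $\varepsilon>0$. For large $i$ these steps are shorter than $\varepsilon$. By (1), they also move toward $T$ by at least $\gamma_ip_{\theta^*}\varepsilon/2$ whenever $|u_i-T|\ge\varepsilon$. Because $\sum\gamma_i=\infty$, the sequence comes within $\varepsilon$ of $T$, and it stays within $2\varepsilon$ afterward. Hence $s_i\to T$. ∎

### 3.3 Agent Surplus

We now drop flatness. A report may be a vector of features, and costs may vary across lies and be correlated with quality in any way. Manipulation can now be informative, and the principal may want to encourage it. The next proposition shows that an estimator can beat the geometric mean bound only by making agents above the lowest quality spend resources.

**Proposition 7** *For arbitrary costs and every outcome $(f,x)$, there is a calibrated outcome $(S,x')$ such that $c(x')\le c(x)$ for every agent and*
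$$L(S,x')^2\le V\Big(L(f,x)+2E\big[(y-y_l)(c(x)-c(x'))\big]\Big).$$
*If $E[f(x)]=m$, average agent surplus is at least as high under $(S,x')$ as under $(f,x)$.*

**Proof.** Say that an outcome $(f,x)$ *underreacts* if
$$E[y-f(x)]=0\qquad\text{and}\qquad E\big[(y-f(x))1\{f(x)\le\tau\}\big]\le0\ \text{ for all }\tau.$$
We show first that such outcomes can be calibrated, and then that every outcome can be converted into one.

**Lemma 8** *If $(f,x)$ underreacts, there is a calibrated outcome $(S,x)$ with estimation function $f$.*

**Proof.** Let $v_1<\dots<v_n$ be the values that $f(x)$ takes with positive probability. A report $a$ with any other value has probability zero and receives $f(a)$.

We build a ladder with $n$ rungs. An agent with $f(x)=v_j$ enters at rung $j$. Let $A_j$ be the event that he is ever at rung $j$, and let $z_j=E[y|A_j]$. At rung $j<n$, an independent coin stops him with probability
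$$\beta_j=\frac{v_{j+1}-v_j}{v_{j+1}-z_j},$$
and otherwise he moves up one rung. Everyone at rung $n$ stops. An agent who stops at rung $j$ receives $z_j$.

To see that this recursive construction is valid, we prove by induction that
$$\Pr[A_j]\,(z_j-v_j)=E\big[(y-f(x))1\{f(x)\le v_j\}\big].\tag{2}$$
This is immediate for $j=1$. If it holds for some $j<n$, underreaction gives $z_j\le v_j$, so $\beta_j\in(0,1]$. The agents who move up contribute
$$\Pr[A_j](1-\beta_j)(z_j-v_{j+1})=\Pr[A_j](z_j-v_j)$$
to $E[(y-v_{j+1})1_{A_{j+1}}]$. Adding the contribution of those who enter at rung $j+1$ gives (2) for $j+1$.

The coins are independent of $y$, so the agents who stop at rung $j$ have mean quality $z_j$. Thus $S$ is calibrated. Equation (2) with $j=n$ gives $z_n=v_n$. Since $\beta_jz_j+(1-\beta_j)v_{j+1}=v_j$, backward induction shows that an agent at rung $j$ expects $v_j$. The estimation function is therefore $f$. ∎

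For the second step, define
$$H(f,x)=L(f,x)+2E[(y-y_l)c(x)].$$
This is finite for every outcome, because a best response satisfies $c(x)\le\max f-\min f$.

**Lemma 9** *For every outcome $(f,x)$, there is an underreacting outcome $(g,x')$ with $c(x')\le c(x)$ and $H(g,x')\le H(f,x)$.*

**Proof.** Let $K(f)$ be the set of functions $g:X\to\mathbb R$ such that
$$0\le g(a)-g(b)\le f(a)-f(b)\quad\text{whenever }f(a)\ge f(b).$$
This set is closed and contains $f$, and $g\in K(f)$ implies $K(g)\subseteq K(f)$. It is preserved by adding constants and by truncating values to $[y_l,y_h]$. Truncation does not raise the error when reports are held fixed. So, for fixed reports, the error has a minimizer over $K(f)$ with values in $[y_l,y_h]$.

Start from $(f_0,x_0)=(f,x)$. Given $(f_t,x_t)$, let $f_{t+1}$ be such a minimizer over $K(f_t)$ for the reports $x_t$. An agent keeps his report if it is still a best response. Otherwise he takes the first best response in a fixed ordering of $X$. This defines $x_{t+1}$.

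Suppose an agent switches from $a$ to $b$. His two choices imply
$$f_{t+1}(a)-f_{t+1}(b)<c(a)-c(b)\le f_t(a)-f_t(b).\tag{3}$$
If $f_t(b)\ge f_t(a)$, this contradicts $f_{t+1}\in K(f_t)$. Hence $f_t(a)>f_t(b)$.

Writing $u=f_{t+1}(a)$ and $w=f_{t+1}(b)$, we obtain $u\ge w\ge y_l$. By (3), the agent's spending falls by more than $u-w$. The change in his squared error caused by the switch is
$$(y-w)^2-(y-u)^2=(u-w)(2y-u-w)\le2(y-y_l)(c(a)-c(b)).$$
Thus switching does not raise $H$. Refitting with reports held fixed does not raise it either, so
$$H(f_{t+1},x_{t+1})\le H(f_t,x_t).$$

Next we pass to the limit. Since $f_t\in K(f_0)$, each switch strictly lowers $f_0(x_t)$. Each agent therefore switches fewer than $|X|$ times and settles on a report $x'$ with $c(x')\le c(x)$.

Each difference $f_t(a)-f_t(b)$ is monotone in $t$ and bounded, so it converges. Optimality against constant shifts gives $E[f_{t+1}(x_t)]=m$. Hence
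$$f_{t+1}(a)=m+E[f_{t+1}(a)-f_{t+1}(x_t)]$$
converges to some $g(a)$. The report $x'$ is a best response to $g$. Dominated convergence gives $E[g(x')]=m$ and $H(g,x')\le H(f,x)$.

Finally, $g\in K(f_t)$ for every $t$. Any $\tilde g\in K(g)$ was therefore available at every step, so
$$E[(y-f_{t+1}(x_t))^2]\le E[(y-\tilde g(x_t))^2].$$
In the limit, $E[(y-g(x'))^2]\le E[(y-\tilde g(x'))^2]$. Because $X$ is finite, we may take $\tilde g=g+\varepsilon1\{g\le\tau\}$ for all small $\varepsilon>0$. Dividing by $\varepsilon$ and letting $\varepsilon\to0$ yields $E[(y-g(x'))1\{g(x')\le\tau\}]\le0$. ∎

Apply Lemma 8 to the outcome $(g,x')$ of Lemma 9. By Lemma 3, $L(S,x')^2\le V\cdot L(g,x')$, and $H(g,x')\le H(f,x)$ gives the stated bound. Average surplus under $(S,x')$ is $m-E[c(x')]\ge m-E[c(x)]$. ∎

Each step in Lemma 9 is a Lipschitz isotonic regression, the fitting step of Kakade et al. [7], applied to the population. Neither these steps nor the ladder require the principal to know the costs. They use only the joint distribution of reports and quality.

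**Corollary 10** *(a) If agents with $y>y_l$ have only zero or infinite costs, then $L_C\le\sqrt{L_MV}$, whatever the costs of the agents with $y=y_l$.*

*(b) For arbitrary costs, $L_C\le\sqrt{L(f,x)V}$ for every outcome $(f,x)$ in which nobody pays to manipulate.*

**Proof.** In both cases $(y-y_l)c(x)=0$, so the correction in Proposition 7 vanishes. For (a), take the infimum over outcomes. ∎

Part (a) covers spam and fraud models in which only the worst agents disguise themselves. In general the correction cannot be removed, or even scaled down.

**Proposition 11** *For every $\kappa\in[0,2)$ there is a model with two reports in which $L_C=V$, although some outcome satisfies*
$$L(f,x)+\kappa E[(y-y_l)c(x)]<V.$$
*Hence the constant $2$ in Proposition 7 is the smallest possible.*

**Proof.** Let $X=\{0,1\}$, $[y_l,y_h]=[0,1]$ and $0<m<1/3$. There are three groups of agents.

- A mass $1/4$ has $y=m$ and can report only $1$.
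- A mass $3(1-m)/4$ has $y=0$ and can report only $0$.
- A mass $3m/4$ has $y=1$, reports $0$ for free, and can report $1$ at a cost uniform on $[0,4m]$.

Mean quality is $m$. Let $d=f(1)-f(0)$, let $u$ be the share of the last group that reports $1$, and let $\pi=\Pr[x=1]=(1+3mu)/4$. Then $\pi\in[1/4,1/2]$ and
$$\operatorname{Cov}(y,f(x))=\tfrac34m(1-m)ud,\qquad \operatorname{Var}(f(x))=\pi(1-\pi)d^2.$$

If $d>0$, then $u\le d/(4m)$, so
$$\operatorname{Cov}(y,f(x))\le\tfrac3{16}(1-m)d^2<\operatorname{Var}(f(x)).$$
By Lemma 3, no such outcome is calibrated. If $d\le0$, then $u=0$ and the covariance is zero, so a calibrated outcome has error $V$. Hence $L_C=V$.

Now take $d=4m$, so that $u=1$, and shift $f$ so that $E[f(x)]=m$. Then
$$V-L(f,x)=2\operatorname{Cov}(y,f(x))-\operatorname{Var}(f(x))=3m^2(1-m)(1-3m),$$
while $E[yc(x)]=3m^2/2$. The ratio of these quantities is $2(1-m)(1-3m)$, which exceeds $\kappa$ for small $m$. ∎

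## 4 Conclusion

A principal can underuse a manipulable input and still publish calibrated estimates, by randomizing where she would otherwise average. In flat models this leaves incentives unchanged and raises the optimal error at most to its geometric mean with the prior variance. With arbitrary costs, the same bound holds after a correction for what agents above the lowest quality spend on manipulation. The arguments rely on squared error and risk-neutral agents, and we leave the price of calibration under log loss open.
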